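\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Near-minimax simultaneous classification using positive decomposable graphical models with bounded cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simultaneous classifier labels all test items jointly and can therefore learn from their features, whereas a marginal classifier learns from the training data alone. Predictive classifiers of the two types are known to agree when the training data grow without limit. Here we determine how much simultaneous classification can gain for finite data, in the minimax sense and up to an arbitrarily small loss in one exponent. We consider $d$ binary features and a fixed number of classes. Each class follows a graphical or stratified graphical model on its own unknown decomposable graph, with cliques of bounded size and clique probabilities bounded away from zero. With $m$ training items and $n$ test items, the excess error can be made of order
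\[
\min\Big\{1,\ \sqrt{d\log d/m},\ \sqrt{\log d/m}+(d\log d/n)^{1/4-\eta}\Big\}
\]
for every $\eta>0$. For large $d$ the same expression with $\eta=0$ is a lower bound, already for two classes whose graphs are forests. Thus, of the order $d\log d$ items required by a marginal classifier, only order $\log d$ need to be labeled. The classes need not be separated and their mixture need not be identifiable. The proof rests on an inequality, free of $d$, by which one observation from such a mixture does the work of several once a bounded number of features has been fixed. The classifier is not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Generative classifiers describe the features of each class by a probability model and obtain the labels from Bayes' rule. Graphical models are a standard choice for this purpose, ranging from the naive Bayes classifier to classifiers in which every class has its own dependence structure \citep{Friedman97}. When several items are to be classified, their features carry information about the class distributions even though their labels are unknown. \citet{Corander13} accordingly distinguished marginal classifiers, which treat the test items separately, from simultaneous classifiers, which treat them jointly. \citet{Nyman14} developed both types for class-specific graphical and stratified graphical models, and proved that they become equivalent as the training data grow while everything else is held fixed. In their experiments the simultaneous classifiers were nevertheless more accurate once the number of features was increased. This raises the question of how much training data can be replaced by test data.

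The same question is studied under the name of semi-supervised learning. If the mixture of the classes is identifiable, unlabeled data reveal its components and labels are needed only to name them \citep{Castelli95, Dan18}. Finite sample limits are known for particular Gaussian models with two classes \citep{Tifrea23, Azar24}. Mixtures of graphical models, however, are not identifiable in general. The available guarantees concern generic parameters \citep{Allman09, Alexandr24}, or assume rank conditions and an isolated node \citep{Anandkumar12}, a known graph of bounded degree with separated components \citep{Gordon23}, or shared interactions and a restricted sequence of labels \citep{Sood26}. For the naive Bayes model, the list of candidate parameters produced by \citet{Feldman08} can be searched with logarithmically many labels. The number of unlabeled items in their guarantee is a polynomial in the number of features whose degree grows with the number of classes.

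Here we answer the question for a fixed number of classes with unknown, class-specific decomposable graphs, assuming binary features, bounded cliques and a uniform positivity condition. Node degrees are unrestricted, and no separation, rank or correlation decay condition is imposed. With $d$ features, a marginal classifier needs order $\varepsilon^{-2}d\log d$ training items in the worst case to come within $\varepsilon$ of the Bayes error. A simultaneous classifier needs only order $\varepsilon^{-2}\log d$, given order $\varepsilon^{-4-\eta}d\log d$ test items for any fixed $\eta>0$. Apart from $\eta$, neither number can be improved. In particular, the exponents do not depend on the number of classes $K$. By comparison, \citet{Doss23} showed that estimating the mixing distribution of a Gaussian location mixture from $n$ items involves the rate $n^{-1/(4K-2)}$ in addition to $(d/n)^{1/4}$. Our classifier avoids estimating the components. It relies instead on a structural result: if two mixtures of the above kind are close, then in each of boundedly many contexts the components of one are close to linear combinations of the components of the other. To the best of our knowledge, this dimension-free statement is new even for empty graphs.

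The article is organized as follows. Section \ref{sec:SGM} introduces the models and Section \ref{sec:mix} states the structural results. In Section \ref{sec:classifier} they are used to construct a simultaneous classifier, and Section \ref{sec:compare} gives lower bounds and the comparison with marginal classifiers. The last section discusses limitations. An example and the main proofs are given in the Appendix.

\section{Stratified graphical models and contexts}
\label{sec:SGM}
For the general theory of graphical models (GMs) we refer to \citet{Lauritzen96}. Let $\Delta$ be a set of $d\ge2$ nodes, each associated with a binary feature $X_v$. A strictly positive distribution is Markov with respect to an undirected graph $G$ on $\Delta$ if it factorizes over the cliques of $G$. The graph is \textit{decomposable} if it has no chordless cycle of length four or more. Its cliques can then be arranged in a \textit{junction tree}, in which the cliques containing any given node form a subtree. If the cliques have at most $w$ nodes, the distribution is also a Bayesian network in which every node has fewer than $w$ parents.

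\begin{definition}[Model class]
For $w\ge1$ and $0<b\le1/2$, let $\mathcal{P}(d,w,b)$ consist of the distributions $P$ that are Markov with respect to some decomposable graph with cliques of at most $w$ nodes and satisfy
\begin{equation}
\label{eq:pos}
P(X_A=x_A)\ge b^{|A|}\quad\text{for all }A\subseteq\Delta\text{ and all }x_A .
\end{equation}
A model $M\in\mathcal{M}(d,K,w,b)$ consists of arbitrary class probabilities $\pi_1,\dots,\pi_K\ge0$ and class distributions $P_1,\dots,P_K\in\mathcal{P}(d,w,b)$. We write $\mu_k=\pi_kP_k$ and call $\mu=\sum_k\mu_k$ the mixture of $M$.
\end{definition}

Condition \eqref{eq:pos} holds if all entries in the conditional probability tables (CPTs) of the Bayesian network are at least $b$, and hence if every outcome of every clique has probability at least $b$. A stratified graphical model (SGM) adds to a GM independencies that hold only for certain outcomes of other variables \citep{Nyman14}. Since these only restrict the distribution further, the definition covers every SGM that satisfies \eqref{eq:pos} and has an underlying graph of the stated kind.

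\begin{definition}[Context tree]
A context $\rho$ is an event $\{X_A=x_A\}$. Its size is $|A|$, and the variables outside $A$ are free. A context tree of depth at most $h$ is a decision tree that reads at most $h$ features along each branch. Its leaves are contexts, and $\sigma(x)$ denotes the leaf containing the outcome $x$.
\end{definition}

We write $P^\rho$ for $P(\cdot\mid\rho)$, $P\phi$ for the expectation of a function $\phi$, and $\|\nu\|_1=\sum_x|\nu(x)|$.

\section{Recovering the classes from their mixture}
\label{sec:mix}
A finite mixture of arbitrary distributions is identifiable if sufficiently many independent observations are known to come from the same component \citep{Vandermeulen19}. Each test item provides only one observation. The following theorem shows that, within the leaves of a small context tree, this makes little difference.

\begin{theorem}
\label{th:rep}
Let $N,w,s\ge1$, $0<\eta<1$ and $0<b\le1/2$. There are numbers $h=h(N,w,s,\eta)$ and $C=C(N,w,s,\eta,b)$ such that the following holds for every $d$. For all $P_1,\dots,P_N\in\mathcal{P}(d,w,b)$ and $c\in[-1,1]^N$ there is a context tree of depth at most $h$ in which every leaf $\sigma$ has weights $\lambda_1,\dots,\lambda_N\in[1/C,1]$ satisfying
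\[
\Big\|\sum_{k=1}^N c_k\lambda_k\,(P_k^\sigma)^{\otimes s}\Big\|_1\le C\,\Big\|\sum_{k=1}^N c_kP_k\Big\|_1^{1-\eta}.
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The proof has three parts. First, the $N$ distributions are written as Bayesian networks with a common ordering and boundedly many parents. Second, the variables are swept from last to first. Whenever the CPTs differ in a sufficiently new way, the approximate linear relation between the distributions yields a further such relation, at the cost of fixing a few variables. A determinant bounds the number of times this can happen, and the sweep proves the inequality in one context. Third, a degree argument passes from one context to all leaves of a tree.

\begin{theorem}
\label{th:span}
Let $0<\eta<1/2$. There are numbers $h=h(K,w,\eta)$ and $C=C(K,w,\eta,b)$ such that the following holds for every $d$. Let $M,M'\in\mathcal{M}(d,K,w,b)$ and $\delta=\|\mu-\mu'\|_1$. Then there are a context tree of depth at most $h$ and real numbers $\kappa_\sigma(k,l)$ such that
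\begin{equation}
\label{eq:span}
\sum_{k=1}^K\sum_x\Big|\mu_k(x)-\sum_{l=1}^K\kappa_{\sigma(x)}(k,l)P'_l(x)\Big|\le C\delta^{1/2-\eta}.
\end{equation}
If $\delta=0$, then in every leaf $\sigma$ each $P_k^\sigma$ with $\pi_k>0$ equals some $(P'_l)^\sigma$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{th:rep} with $N=s=2K$ to the distributions $P_k$ and $P'_l$, with coefficients $\pi_k$ and $-\pi'_l$. Fix a leaf $\sigma$ and a class $k$. By duality, the $\ell_1$ distance from $P_k^\sigma$ to the linear span of the $(P'_l)^\sigma$ equals $P_k^\sigma\phi$ for some $\phi$ with $|\phi|\le1$ and $(P'_l)^\sigma\phi=0$ for all $l$. Integrating $\phi\otimes\phi\otimes1\otimes\dots\otimes1$ gives
\[
\sum_{j=1}^K\pi_j\lambda_j(P_j^\sigma\phi)^2\le C\delta^{1-\eta}.
\]
All terms are nonnegative, so $\pi_kP_k^\sigma\phi\le C\delta^{1/2-\eta}$ after enlarging $C$. Summing over classes and leaves proves \eqref{eq:span}.

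If $\delta=0$ and $P_k^\sigma$ differs from every $(P'_l)^\sigma$, choose $\phi_l$ with $(P'_l)^\sigma\phi_l=0\ne P_k^\sigma\phi_l$. Integrating $\bigotimes_l(\phi_l\otimes\phi_l)$ shows in the same way that $\pi_k=0$.
\end{proof}

Integrating the square of a function that vanishes on one set of components is a classical device in the method of moments \citep{Lindsay89}. Theorem \ref{th:rep} is what makes it available here. The contexts cannot be omitted, as the example in Appendix A shows.

\section{A simultaneous classifier}
\label{sec:classifier}
Let $m\ge1$ training items and $n\ge1$ test items be drawn independently from a model $M$. A \textit{simultaneous classifier} is any rule that labels the test items using the labeled training data and the features of all test items. It is \textit{marginal} if the label given to an item does not depend on the other test items. Its \textit{excess error} is the expected fraction of misclassified test items minus the Bayes error $1-\sum_x\max_k\mu_k(x)$.

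Let $\mathcal{E}(m,n)$ be the infimum over simultaneous classifiers of the supremum of the excess error over $\mathcal{M}(d,K,w,b)$. The corresponding quantity for marginal classifiers is $\mathcal{E}(m,1)$, whatever the size of the test data.

Theorem \ref{th:span} suggests the following way of labeling a test item. First, a model $M'\in\mathcal{M}(d,K,w,b)$ is fitted to the other test items. Only its mixture needs to be accurate. Second, the item is labeled by a rule that makes the fewest errors on the training data among all rules
\begin{equation}
\label{eq:rule}
x\mapsto\arg\max_k\sum_{l=1}^K\kappa_{\sigma(x)}(k,l)P'_l(x),
\end{equation}
where the tree has depth at most $h$, the coefficients are real, and ties go to the smallest label. The training data are thus used only to select boundedly many features and coefficients.

\begin{theorem}
\label{th:upper}
For $0<\eta<1/4$ there is a number $C=C(K,w,\eta,b)$ such that, for all $d,m,n$,
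\[
\mathcal{E}(m,n)\le C\min\left\{1,\ \sqrt{\frac{d\log d}{m}},\ \sqrt{\frac{\log d}{m}}+\Big(\frac{d\log d}{n}\Big)^{1/4-\eta}\right\}.
\]
The second bound is attained by a marginal classifier. The third is attained by the classifier above, with $M'$ a minimum distance estimate.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The bound also applies to predictive classification. Under any prior on $\mathcal{M}(d,K,w,b)$, giving each test item its most probable label conditional on all the data minimizes the expected number of errors. The excess error of that classifier, averaged over the prior, therefore satisfies the same bound.

\section{Comparing marginal and simultaneous classifiers}
\label{sec:compare}
The next theorem shows that every term in Theorem \ref{th:upper} is needed, and that the uniform condition \eqref{eq:pos} cannot be replaced by strict positivity alone.

\begin{theorem}
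\label{th:lower}
There are absolute constants $c_0>0$ and $d_0$ such that the following holds for $K\ge2$, $w\ge2$, $d\ge d_0$ and all $m,n$.
\begin{enumerate}
\item[(i)] If $b\le1/4$, then
\[
\mathcal{E}(m,n)\ge c_0\min\left\{1,\ \sqrt{\frac{d\log d}{m}},\ \sqrt{\frac{\log d}{m}}+\Big(\frac{d\log d}{n}\Big)^{1/4}\right\}.
\]
\item[(ii)] If $b$ is sufficiently small in terms of $d,m,n$, then $\mathcal{E}(m,n)\ge c_0\min\{1,\sqrt{d/m}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Fix $K,w\ge2$ and $b\le1/4$, and let $d\to\infty$. Theorems \ref{th:upper} and \ref{th:lower} then give exact conditions for approaching the Bayes error uniformly over the model class:
\[
\begin{aligned}
\mathcal{E}(m,1)\to0&\iff \frac{m}{d\log d}\to\infty,\\
\mathcal{E}(m,n)\to0&\iff \frac{m}{\log d}\to\infty\ \text{ and }\ \frac{m+n}{d\log d}\to\infty .
\end{aligned}
\]
Both types of classifier need the same total number of items, but the simultaneous one needs exponentially fewer labels.

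The theorems also show when test data stop being useful. Write $m=m'd\log d$ and $n=n'd\log d$, with $m'\ge1$. If $n'=O(m'^2)$, simultaneous classification improves the minimax excess error by at most a constant factor. If $n'/m'^{\,2+\eta}\to\infty$ for some $\eta>0$, it improves it by an unbounded factor.

\section{Discussion}
For uniformly positive decomposable models with bounded cliques and a fixed number of classes, we have determined the value of simultaneous classification up to the loss $\eta$ in one exponent. Context-specific structure appears in the answer even when all classes follow ordinary GMs, because the test data determine the classes only up to a relabeling that may change from one context to another.

We have not shown that $\eta$ can be removed. The constants are large, and the depth of the tree in our proof is exponential in the number of classes. The minimum distance estimate involves an exhaustive search, although Theorem \ref{th:span} applies equally to any other fit within the model class. Finally, the results give no guarantee for the joint \textit{maximum a posteriori} rule with fixed Dirichlet priors used by \citet{Nyman14}. It would be interesting to find a tractable predictive classifier that attains the rates obtained here.

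\begin{appendix}

\section*{Appendix A: example illustrating context-specific label switching}
Consider two equally likely classes with independent features. Half of the features are fair bits in both classes. Each of the others equals one with probability $1/4$ in the first class and $3/4$ in the second. The Bayes error is exponentially small in $d$. Choose a fair feature $X_j$ and define two new class distributions as in Table \ref{tab:switch}.
\begin{table}[htb]
\begin{center}
\begin{tabular}{ccc}
\hline
Context & $P'_1(x)$ & $P'_2(x)$\\
\hline
$X_j=0$ & $P_1(x)$ & $P_2(x)$\\
$X_j=1$ & $P_2(x)$ & $P_1(x)$\\
\hline
\end{tabular}
\end{center}
\caption{A second model with the same mixture.}
\label{tab:switch}
\end{table}

Both are Markov with respect to the star centered at $j$ and belong to $\mathcal{P}(d,2,1/4)$. The two models have the same mixture, so no amount of test data distinguishes them. Yet the Bayes rule of either model has error $1/2$ under the other, however its two classes are named. The tree that reads $X_j$ gives \eqref{eq:span} with error zero.

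\section*{Appendix B: proof of Theorem \ref{th:rep}}
Let $\delta>0$ satisfy $\|\sum_kc_kP_k\|_1\le\delta$, and put $\Lambda=\delta^{-\alpha}$. The number $\alpha\in(0,1)$ will be chosen small in terms of $N,w,s,\eta$.

In this appendix, constants $C$ and quantities called bounded may depend on $N,w,b,\alpha$, but never on $d$ or $\delta$. \textit{The exponent in $\Lambda^{O(1)}$ depends only on $N$ and $w$.} All contexts that occur have size bounded in terms of $N,w,\alpha$. The theorem is trivial when the norm on its right side exceeds a positive constant. We may therefore take $\delta$ so small that every constant and every bounded power of $\log(1/\delta)$ that occurs is at most $\Lambda$. The case of norm zero follows by letting $\delta\to0$, since there are finitely many trees and the weights lie in a compact set.

\subsection*{A common ordering}
Let $G_k$ be a decomposable graph for $P_k$ with cliques of at most $w$ nodes, and put $r=18Nw$. Call $U\subseteq\Delta$ \textit{closed} if, for every $k$, each connected component of $G_k-U$ has at most $r$ neighbors in $U$. The following lemma extends the ordering lemma of \citet{Daskalakis17} for two trees.

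\begin{lemma}
\label{lem:order}
Every $B\subseteq\Delta$ is contained in a set $J$ with $|J|\le2|B|$ that can be ordered so that all initial segments, including $J$, are closed.
\end{lemma}
\begin{proof}
Put $L=16Nw$. We maintain sets $U_0\supseteq U_1\supseteq\cdots$, starting from $U_0=B$ and $U_i=\emptyset$ for $i\ge1$. For each pair $(k,i)$ we keep a copy of a junction tree of $G_k$ in which some cliques are marked, initially none. A \textit{region} is a component of this tree after the marked cliques are deleted. Its \textit{interior} consists of the nodes that lie in its cliques but in no marked clique. By the junction tree property, the interiors are disjoint, and every neighbor of an interior node lies in the same interior or in a marked clique adjacent to the region. Each region will be adjacent to at most two marked cliques.

Suppose that some region for $(k,i)$ has $p>L$ nodes of $U_i$ in its interior. Assign each of them to a clique containing it, and mark a clique of the region whose deletion leaves pieces carrying at most $p/2$ of them each. If the region was adjacent to two marked cliques, mark also the clique where the paths between these two and the new one meet. Every new region is then adjacent to at most two marked cliques. Insert the at most $2w$ nodes of the newly marked cliques into $U_0,\dots,U_{i+1}$. Repeat such splits as long as possible.

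For fixed $(k,i)$, consider the sum of $\max\{p-L/2,0\}$ over the regions, where $p$ counts interior nodes in $U_i$. Each element of $U_i$ raises it by at most one when inserted, and each split for $(k,i)$ lowers it by at least $L/2$. The number of these splits, including one in progress, is therefore at most $2|U_i|/L$, with $U_i$ taken before the current insertion. If $|U_j|\le2^{1-j}|B|$ for all $j$ before a split, then after it
\[
|U_{i+1}|\le\frac{4Nw}{L}\sum_{j\ge i}2^{1-j}|B|=2^{-i}|B|,\qquad |U_0|\le|B|+|U_1|\le2|B| .
\]
These bounds thus hold throughout, and the process stops.

Let $J=U_0$, and list the sets $U_i\setminus U_{i+1}$ in order of decreasing $i$. An initial segment $U$ satisfies $U_{i+1}\subseteq U\subseteq U_i$ for some $i$, and so contains all cliques marked for $(k,i)$. A component of $G_k-U$ therefore lies in one interior and has at most $L+2w\le r$ neighbors.
\end{proof}

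Apply the lemma to $B=\Delta$ and number the nodes $1,\dots,d$ accordingly. Let $\Pi(v)$ be the union over $k$ of the neighbors of the component of $G_k-\{1,\dots,v-1\}$ containing $v$. Then $|\Pi(v)|\le Nr$. A \textit{row} of a context $\rho$ is a pair $\xi=(v,a)$, where $v$ is free and $a$ is an outcome of $X_{\Pi(v)}$ consistent with $\rho$. Its vector $\theta^\rho(\xi)\in\R^N$ has entries
\[
\theta^\rho_k(\xi)=P_k(X_v=1\mid\rho,a).
\]
Given $X_{<v}$, the components of $G_k-\{1,\dots,v-1\}$ are independent under $P_k$, and the law of each depends only on its neighbors. This remains true after conditioning on $\rho$. We obtain two facts.
\begin{enumerate}
\item[(R1)] $P_k^\rho$ is the Bayesian network with CPT entries $\theta_k^\rho(\xi)$. By \eqref{eq:pos}, these are bounded away from zero and one, and $P^\rho_k(a)$ is bounded away from zero. By the chain rule, the Kullback--Leibler divergence $\KL(P_k^\rho\|P_l^\rho)$ is thus within constant factors of $\sum_\xi(\theta^\rho_k(\xi)-\theta^\rho_l(\xi))^2$.
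\item[(R2)] If $\sigma$ extends $\rho$ only by variables preceding $v$, then every row of $\sigma$ at $v$ is a row of $\rho$ with the same vector.
\end{enumerate}

\subsection*{A norm on vectors indexed by the distributions}
Vectors in $\R^N$ are multiplied coordinatewise, and $|\cdot|$ is the Euclidean norm. We write $\bP^\rho\phi=(P_k^\rho\phi)_k$, and similarly for probabilities of events.

A \textit{gauge} consists of a partition of $\{1,\dots,N\}$ into \textit{blocks} and a list $\mathcal{Y}$ of boundedly many vectors in $[-1,1]^N$. Each vector is supported on a single block, and the list includes the block indicators $\one_I$ and the standard basis vectors multiplied by $\delta$. Put $W=\sum_{y\in\mathcal{Y}}yy^\top$, and let $\|z\|_W$ be the least $t\ge0$ such that
\[
\diag(z)\,W\diag(z)\preceq t^2W .
\]
This is the operator norm of $W^{-1/2}\diag(z)W^{1/2}$. The matrix $W$ is block diagonal and its eigenvalues lie in $[\delta^2,C]$. The norm has the following properties.
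\begin{enumerate}
\item[(G1)] $\|zz'\|_W\le\|z\|_W\|z'\|_W$ and $\|z\|_\infty\le\|z\|_W\le C\delta^{-1}\|z\|_\infty$. If $z$ is constant on blocks, then $\|z\|_W=\|z\|_\infty$.
\item[(G2)] For $y\in\mathcal{Y}$, the vector $zy$ is a linear combination of $\mathcal{Y}$ whose coefficients have Euclidean norm at most $\|z\|_W$. This holds because $(zy)(zy)^\top\preceq\|z\|_W^2W$.
\item[(G3)] Replacing $W$ by a positive definite sum of matrices $\diag(g)W\diag(g)$ does not increase $\|z\|_W$, since diagonal matrices commute.
\item[(G4)] By Auerbach's lemma, there are linear functionals $f_1,\dots,f_N$ such that $|f_i(z)|\le\|z\|_W\le\sum_j|f_j(z)|$ for all $z$ and $i$.
\end{enumerate}
Let $\bar z$ be obtained from $z$ by subtracting, in each block, the entry at the first index of that block. Then $\|\bar z\|_W\le2\|z\|_W$. Call $z$ \textit{centered} if $z=\bar z$. The \textit{energy} of a context is
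\[
H(\rho)=\sum_\xi\|\bar\theta^\rho(\xi)\|_W^2 .
\]

\begin{lemma}
\label{lem:smooth}
Let $g_1,\dots,g_p\in\R^N$ satisfy $\sum_i\|\bar g_i\|_W^2\le B^2$, where $B\ge1$ and $p$ is arbitrary. Put $t_k=(g_{1k},\dots,g_{pk})\in\R^p$. Let $F$ be smooth near the convex hull of the $t_k$. Suppose that on this hull its derivatives of orders $0,\dots,N-1$ are bounded as multilinear forms on Euclidean space. Then $\|(F(t_k))_k\|_W\le CB^N$.
\end{lemma}
\begin{proof}
It suffices to treat one block, say $I=\{1,\dots,q\}$. The Newton form of Kergin interpolation \citep{Micchelli80} states that, for $k\in I$,
\[
F(t_k)=\sum_{j=0}^{q-1}L_j[t_k-t_1,\dots,t_k-t_j].
\]
Here $L_j$ is the integral of $D^jF(\gamma_1t_1+\dots+\gamma_{j+1}t_{j+1})$ over $\gamma$ in the standard $j$-simplex, whose volume is $1/j!$.

Take an orthonormal basis of the span of the $t_k-t_1$, $k\in I$. It has fewer than $N$ members. For a member $u$, the vector $(\langle u,t_k-t_1\rangle)_{k\in I}$, extended by zero, equals $\one_I\sum_iu_i\bar g_i$. It has norm at most $B$ by Cauchy--Schwarz. By (G1), the vector $(\langle u,t_k-t_j\rangle)_{k\in I}$ has norm at most $2B$ for each $j\in I$. Expanding $L_j$ in this basis gives at most $N^j$ products of $j$ such vectors, with bounded coefficients. Submultiplicativity completes the proof.
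\end{proof}

The following statistic will be used twice. Take a block $I$ with first index $k_0$, a set $\Xi$ of rows of $\rho$, a unit vector $u\in\R^\Xi$, and functions $\psi_\xi$ with values in $[-1,1]$. Put
\begin{equation}
\label{eq:T}
T=\sum_{\xi=(v,a)\in\Xi}u_\xi\,\psi_\xi(X_{<v})\,1_a\,\big(X_v-\theta^\rho_{k_0}(\xi)\big).
\end{equation}
Suppose that $\sum_{\xi\in\Xi}\bar\theta^\rho_k(\xi)^2\le R^2$ for all $k\in I$. Under $P_k^\rho$, replacing $\theta_{k_0}^\rho$ by $\theta_k^\rho$ changes $T$ by at most $R$ and makes it a sum of martingale differences. Azuma's inequality gives $P_k^\rho(|T|>R+t)\le2e^{-t^2/2}$. Hence, for $k\in I$,
\begin{equation}
\label{eq:clip}
\text{truncating $T$ at $\pm(R+\log(1/\delta))$ changes $P_k^\rho T$ by at most $\delta$.}
\end{equation}

\begin{lemma}
\label{lem:energy}
Suppose that $H(\rho)\le\Lambda^{O(1)}$. Then
\begin{enumerate}
\item[(i)] $\|\bP^\rho\phi\|_W\le\Lambda^{O(1)}$ whenever $|\phi|\le1$;
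\item[(ii)] every extension $\tau$ of $\rho$ of bounded size satisfies $\|\log\bP^\rho(\tau)\|_W\le\Lambda^{O(1)}$ and $H(\tau)\le\Lambda^{O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $F(\theta)$ be the expectation of $\phi$ under the Bayesian network on $\rho$ with CPT entries $\theta=(\theta_\xi)$. It is a polynomial. Let $\beta>0$ be a constant such that all entries in (R1) lie in $[\beta,1-\beta]$. For $t$ in this interval and complex $\zeta$ we have $|t+\zeta|\le t+\operatorname{Re}\zeta+|\zeta|^2/(2t)$, and therefore
\[
|t+\zeta|+|1-t-\zeta|\le1+|\zeta|^2/\beta .
\]
Summing out the variables from last to first gives $|F(\theta+\zeta)|\le\exp(|\zeta|^2/\beta)$ for every complex vector $\zeta$ and every $\theta$ with entries in $[\beta,1-\beta]$. By Cauchy's estimates, the derivatives of $F$ of order below $N$ are bounded there, whatever the number of rows. Lemma \ref{lem:smooth} applies.

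(ii) The entries of $\bP^\rho(\tau)$ are bounded away from zero. By (i) and Lemma \ref{lem:smooth} with $p=1$, its logarithm and its reciprocal have norm at most $\Lambda^{O(1)}$. The same bound then holds for $\bP^\tau\phi=\bP^\rho(\phi1_\tau)/\bP^\rho(\tau)$ when $|\phi|\le1$, and for the reciprocal of $\bP^\tau(a)$ for every row $(v,a)$ of $\tau$.

The chain rule gives $\KL(P_k^\tau\|P_l^\tau)\le\KL(P_k^\rho\|P_l^\rho)/P_k^\rho(\tau)$. By (R1), it follows that $\sum_\xi\bar\theta_k^\tau(\xi)^2\le CH(\rho)$ for every $k$. Use \eqref{eq:T} for all rows of $\tau$, with $\psi_\xi=1$ and $R\le\Lambda^{O(1)}$. By \eqref{eq:clip}, (G1) and the bound on $\bP^\tau\phi$,
\[
\Big\|\one_I\sum_\xi u_\xi\,\bP^\tau(a)\,\bar\theta^\tau(\xi)\Big\|_W=\|\one_I\,\bP^\tau T\|_W\le\Lambda^{O(1)}
\]
for every unit vector $u$. Applying each functional in (G4) and maximizing over $u$ yields
\[
\sum_\xi\|\one_I\bP^\tau(a)\bar\theta^\tau(\xi)\|_W^2\le\Lambda^{O(1)}.
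\]
Multiply each vector by the reciprocal of $\bP^\tau(a)$ and sum over the blocks.
\end{proof}

\subsection*{The backward sweep}
Spans of coordinatewise products were used for mixtures of product distributions by \citet{Chen19} and \citet{Gordon22}. In the next lemma a determinant takes the place of the dimension of such a span.

\begin{lemma}
\label{lem:sweep}
For every context $\rho$ of bounded size there are an extension $\sigma$ by at most $2N(Nr+1)/\alpha$ variables, a gauge, and weights $\lambda_k\in[P_k(\sigma),1]$ such that $H(\sigma)\le\Lambda^3$ and
\begin{equation}
\label{eq:functional}
\Big|\sum_kc_k\lambda_kz_k\Big|\le\Lambda^{O(1)}\delta\,\|z\|_W\quad\text{for all }z\in\R^N .
\end{equation}
\end{lemma}
\begin{proof}
We maintain a context $\sigma$, a time $t$, a gauge, weights $\lambda_k$ and a number $\varepsilon\ge\delta$ such that
\begin{equation}
\label{eq:inv}
\Big\|\sum_kc_k\lambda_ky_k\,P_k^\sigma(X_{\le t}=\cdot)\Big\|_1\le\varepsilon\quad\text{for all }y\in\mathcal{Y}.
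\end{equation}
Initially $\sigma=\rho$, $t=d$, $\lambda_k=P_k(\rho)$ and $\varepsilon=\delta$. There is one block, and $\mathcal{Y}$ contains only the $N+1$ required vectors. We repeat the following two steps.

\textit{Step 1.} Suppose that some centered $z$ has $\|z\|_\infty=1$ and $\|z\|_W\le\Lambda$. In some block $z$ takes the value zero and a value of modulus one. Between these two values there is an open interval of length $1/N$ containing no entry of $z$. Applying a smooth function that passes from zero to one across this interval gives a vector $e\in\{0,1\}^N$ that is not constant on that block. By Lemma \ref{lem:smooth}, $\|e\|_W\le\Lambda^{O(1)}$.

Refine the partition according to $e$, and replace each $y$ by $ey$ and $(\one-e)y$. By (G2), \eqref{eq:inv} persists with $\varepsilon$ multiplied by $\Lambda^{O(1)}$. The trace of $W$ is unchanged, and its determinant does not decrease, by Fischer's inequality. This step occurs fewer than $N$ times.

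\textit{Step 2.} If Step 1 does not apply, then
\begin{equation}
\label{eq:gap}
\|z\|_\infty\le\|z\|_W/\Lambda\quad\text{for all centered }z.
\end{equation}
For rows of $\sigma$ at nodes $v\le t$, put $\omega_\xi=\|\bar\theta^\sigma(\xi)\|_W$. If $\sum\omega_\xi^2\le\Lambda^2$, stop. Otherwise let $t_0$ be the largest index for which the set $\Xi$ of rows at the nodes $t_0,\dots,t$ has
\[
\Omega^2:=\sum_{\xi\in\Xi}\omega_\xi^2>\Lambda^2 .
\]
The rows after $t_0$ contribute at most $\Lambda^2$ to this sum, and there are at most $2^{Nr}$ rows at $t_0$. Thus \eqref{eq:gap} gives $\sum_{\xi\in\Xi}\|\bar\theta^\sigma(\xi)\|_\infty^2\le1+2^{Nr}$.

For $y\in\mathcal{Y}$ and $\xi=(v,a)\in\Xi$, define the signed measure
\[
S_{y,\xi}(x_{<v})=1_a\sum_kc_k\lambda_ky_k\,\bar\theta_k^\sigma(\xi)\,P_k^\sigma(x_{<v}).
\]
Use \eqref{eq:T} for the block supporting $y$, with $u_\xi=\omega_\xi/\Omega$ and $\psi_\xi$ the sign of $S_{y,\xi}$. This statistic depends only on $X_{\le t}$, and $R$ is bounded. By \eqref{eq:clip} and \eqref{eq:inv},
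\[
\sum_{\xi\in\Xi}u_\xi\|S_{y,\xi}\|_1=\sum_kc_k\lambda_ky_k\,P_k^\sigma T\le(R+\log(1/\delta))\varepsilon+N\delta\le2\varepsilon\log(1/\delta).
\]
Sum over $y$ and put $\varepsilon'=2|\mathcal{Y}|\varepsilon\log(1/\delta)$. Since $\sum u_\xi^2=1$, some row $\xi=(v,a)$ with $\omega_\xi>0$ satisfies
\begin{equation}
\label{eq:row}
\sum_{y\in\mathcal{Y}}\|S_{y,\xi}\|_1\le u_\xi\varepsilon'\le\omega_\xi\varepsilon'/\Lambda .
\end{equation}

Put $z=\Lambda\bar\theta^\sigma(\xi)/\omega_\xi$. Then $\|z\|_W=\Lambda$, and $\|z\|_\infty\le1$ by \eqref{eq:gap}. Append all vectors $zy$ to $\mathcal{Y}$, and multiply each $\lambda_k$ by $P_k^\sigma(a)$. Then extend $\sigma$ by $a$ and by $X_v=0$, and replace $t$ by $v-1$ and $\varepsilon$ by $\varepsilon'$. Once $a$ is fixed, conditioning on $X_v$ does not change the law of $X_{<v}$. Hence \eqref{eq:inv} holds for the old vectors by marginalization and restriction, and for the new ones by \eqref{eq:row}.

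\textit{Termination.} Step 2 replaces $W$ by $W+\diag(z)W\diag(z)$. This multiplies the determinant by at least $1+\Lambda^2$ and at most doubles the trace. After $j\ge1$ such replacements,
\[
\delta^{2N}\Lambda^{2j}\le\det W\le2^{(j+1)N}\le\Lambda^j,
\]
provided that $\Lambda\ge4^N$. Thus $j\le2N/\alpha$. In particular $\mathcal{Y}$ has bounded length, $\sigma$ has the stated size, and finally $\varepsilon\le\Lambda^{O(1)}\delta$. The bounds on the weights hold at every step.

In each Step 2 the rows at nodes in $(v,t]$ have total energy at most $\Lambda^2$. Subsequent conditioning only removes some of these rows, by (R2). Subsequent changes of $W$ do not increase their norms, by (G3). Centering with respect to the final partition at most doubles the norms. Including the rows left when the process stops, we get $H(\sigma)\le4(j+1)\Lambda^2\le\Lambda^3$.

Finally, write any $z$ as $\sum_Iz\one_I$ and expand each term by (G2). Taking total masses in \eqref{eq:inv} gives \eqref{eq:functional}.
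\end{proof}

\subsection*{From one context to a tree}
The remaining argument is related to the degree reduction for decision trees due to Nisan and Smolensky \citep[see][]{Buhrman02}. Start from the empty context $\rho_0$. In round $j$, apply Lemma \ref{lem:sweep} to the current context $\rho_{j-1}$, obtaining $\sigma_j$. Read the variables newly fixed by $\sigma_j$, and call the resulting context $\rho_j$. Thus $\rho_j$ and $\sigma_j$ fix the same variables, possibly to different values. Use
\[
1+\lceil2^N(r+1)(1+3N/\alpha)\rceil
\]
rounds. The depth of the tree is bounded in terms of $N,w,\alpha$.

Fix a branch with leaf $\sigma$. By Lemma \ref{lem:order}, the variables read along it lie in a closed set $J$ of bounded size. Let $\tau$ range over the outcomes of $X_J$, and put $\ell(\tau)=(\log P_k(\tau))_k$. Index the rows of $\tau$ by a node $v\notin J$ and an outcome of $\Pi(v)\setminus J$, so that the index set does not depend on $\tau$.

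Every coordinate of $\ell(\tau)$ and of $\theta^\tau(\xi)$ is a polynomial of degree at most $r$ in $\tau$. Indeed, summing out the components of $G_k-J$ writes $P_k(\tau)$ as a product of factors of at most $r$ variables each. Also, $\theta_k^\tau(\xi)$ depends on $\tau$ only through the neighbors of the component containing $v$.

Let $\partial_A$ be the iterated difference in the coordinates $A\subseteq J$. For a context $\rho$ on a subset of $J$ and $i\ge0$, let $\mathcal{G}_i(\rho)$ be the list of all vectors
\[
\partial_A\theta^\tau(\xi)\ \text{ with }|A|\ge i,\qquad\partial_A\ell(\tau)\ \text{ with }|A|\ge\max\{i,1\},
\]
where $\tau$ extends $\rho$ and $A\subseteq J$ is free in $\rho$. Define seminorms on $\R^N$ by
\[
q_i(\rho,u)^2=\sum_{g\in\mathcal{G}_i(\rho)}\langle g,u\rangle^2 .
\]
They decrease when $\rho$ is extended, and $q_{r+1}=0$. An outcome in $\rho_j$ can be moved into $\sigma_j$ by changing the newly read variables one at a time. Each change alters $\partial_A$ by a difference of one order higher, taken within $\rho_{j-1}$. Therefore
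\begin{equation}
\label{eq:move}
q_i(\rho_j,u)\le C\big(q_0(\sigma_j,u)+q_{i+1}(\rho_{j-1},u)\big).
\end{equation}

For $I\subseteq\{1,\dots,N\}$, let $V_I$ be the space of vectors supported on $I$ whose entries sum to zero. Call round $j$ \textit{unstable} for $(I,i)$, where $0\le i\le r$, if $q_i(\rho_j,u)\le|u|/\delta$ throughout $V_I$ and some $u\in V_I$ satisfies
\[
q_i(\rho_{j-1},u)^2+\delta^2|u|^2>\Lambda^2\big(q_i(\rho_j,u)^2+\delta^2|u|^2\big).
\]
From the first such round on, the determinant of the decreasing quadratic form $q_i(\rho_j,u)^2+\delta^2|u|^2$ on $V_I$ lies between $\delta^{2N}$ and $(2/\delta^2)^N$. Each further such round divides it by at least $\Lambda^2$. So at most $1+3N/\alpha$ rounds are unstable for $(I,i)$, and some round $j$ is unstable for no pair. Use the gauge and the weights of this round from now on.

Apply Lemma \ref{lem:energy}(ii) to the outcomes $\tau$ extending $\sigma_j$. Each $\partial_A\theta^\tau(\xi)$ is a signed sum of boundedly many of their row vectors. For $A\ne\emptyset$, each $\partial_A\ell(\tau)$ is a signed sum of boundedly many vectors $\log\bP^{\sigma_j}(\tau')$. Hence
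\begin{equation}
\label{eq:witness}
\sum_{g\in\mathcal{G}_0(\sigma_j)}\|\bar g\|_W^2\le\Lambda^{O(1)}.
\end{equation}
Let $I$ be a block and put $\nu(u)=q_0(\sigma_j,u)+\delta|u|$. On $V_I$ we have $\langle g,u\rangle=\langle\bar g,u\rangle$, so $\nu(u)\le\Lambda^{O(1)}|u|$. We claim that
\begin{equation}
\label{eq:dom}
q_i(\rho_{j-1},u)\le\Lambda^{O(1)}\nu(u)\quad\text{for }u\in V_I,\quad i=r+1,r,\dots,0 .
\end{equation}
This is trivial for $i=r+1$. If it holds for $i+1$, then \eqref{eq:move} gives $q_i(\rho_j,u)\le\Lambda^{O(1)}\nu(u)$. This is at most $|u|/\delta$ when $\alpha$ is small in terms of $N$ and $w$. As round $j$ is not unstable, the claim follows for $i$. There are only $r+1$ induction steps, so the exponent still depends only on $N$ and $w$.

For each functional $f$ in (G4), the map $g\mapsto f(\one_I\bar g)$ has the form $\langle g,u\rangle$ with $u\in V_I$, and $|u|\le C/\delta$ by (G1). For this $u$, \eqref{eq:witness} gives $\nu(u)\le\Lambda^{O(1)}$. The leaf $\sigma$ extends $\rho_{j-1}$, so \eqref{eq:dom} gives $q_0(\sigma,u)\le\Lambda^{O(1)}$. Summing over functionals and blocks, we obtain
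\[
\sum_{g\in\mathcal{G}_0(\sigma)}\|\bar g\|_W^2\le\Lambda^{O(1)}.
\]

Let $\tau$ extend $\sigma$. The terms with $A=\emptyset$ show that $H(\tau)\le\Lambda^{O(1)}$, so Lemma \ref{lem:energy}(i) applies to $\bP^\tau\phi$. For $\tau'$ extending $\sigma$, the vector $\ell(\tau')-\ell(\tau)$ has bounded entries and is a signed sum of boundedly many members of $\mathcal{G}_0(\sigma)$. Hence Lemma \ref{lem:smooth} applies to
\[
\bP^\sigma(\tau)=1\Big/\sum_{\tau'}\exp\big(\ell(\tau')-\ell(\tau)\big).
\]
Since $\bP^\sigma\phi=\sum_\tau\bP^\sigma(\tau)\,\bP^\tau\phi$, we conclude that $\|\bP^\sigma\phi\|_W\le\Lambda^{O(1)}$ whenever $|\phi|\le1$.

By submultiplicativity and \eqref{eq:functional}, any functions $\phi_1,\dots,\phi_s$ bounded by one satisfy
\[
\Big|\sum_kc_k\lambda_k\prod_{i=1}^sP_k^\sigma\phi_i\Big|\le\Lambda^{(s+1)O(1)}\delta\le\delta^{1-\eta},
\]
once $\alpha$ is small in terms of $N,w,s,\eta$. By Auerbach's lemma and the Hahn--Banach theorem, the span of the $P_k^\sigma$ has a basis of vectors of unit $\ell_1$ norm whose coordinate functionals are integrals of functions bounded by one. The expansion of $\sum_kc_k\lambda_k(P_k^\sigma)^{\otimes s}$ in the product basis thus has at most $N^s$ coefficients, each of modulus at most $\delta^{1-\eta}$. This proves the theorem.
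\qed

\section*{Appendix C: proof of Theorem \ref{th:upper}}
We use two standard results \citep[Chapters 3, 4, 6 and 7]{Devroye01}.
\begin{enumerate}
\item[(a)] Suppose that the error sets $\{(x,k):g(x)\ne k\}$ of a family of rules have Vapnik--Chervonenkis dimension at most $V$. The rule with the fewest errors on $m$ training items then has expected error within $C\sqrt{V/m}$ of the best error in the family.
\item[(b)] Given $Q\ge2$ candidate distributions and $n$ observations from $\mu$, the minimum distance estimate selects a candidate $\mu'$ with $\E\|\mu-\mu'\|_1\le3\varepsilon+C\sqrt{\log Q/n}$. Here $\varepsilon$ is the smallest $\ell_1$ distance from $\mu$ to a candidate.
\end{enumerate}
Consider a union of $Q$ families of rules, each of which maximizes $K$ scores that are linear in $p$ parameters. On $j\ge p$ points, the labels are determined by the signs of at most $jK^2$ linear forms. There are thus at most $Q(CjK^2/p)^p$ labelings, and $V=O(p+\log Q)$ for fixed $K$.

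For the marginal bound, note that $\log P_k$ is a sum of $d$ functions of at most $w$ variables each. A class of probability zero can be given a sufficiently negative constant score. Every model therefore has a Bayes rule in one fixed union of the above kind, with $p=O(d)$ and $\log Q=O(d\log d)$. Result (a) gives the bound $C\sqrt{d\log d/m}$.

For the simultaneous bound we may assume $n\ge d\log d$, so that $n\ge2$. Represent each class distribution as a Bayesian network with fewer than $w$ parents per node. Group the models according to their parent sets, their CPT entries rounded to multiples of $1/(dn)$, and their class probabilities rounded to multiples of $1/n$. Select one model from each nonempty group. The logarithm of the number of groups is $O(d\log(dn))$, and mixtures in the same group are within $O(1/n)$ of each other. Applying (b) to the $n-1$ other test items gives $M'\in\mathcal{M}(d,K,w,b)$ with
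\begin{equation}
\label{eq:fit}
\E\|\mu-\mu'\|_1\le C\sqrt{\frac{d\log(dn)}{n}}\le C\Big(\frac{d\log d}{n}\Big)^{(1-\eta)/2}.
\end{equation}
The second inequality uses $\log(dn)=2\log d+\log(n/d)$.

Condition on $M'$, which is independent of the training data and of the item being classified. There are at most $(d+1)^{2^h}$ trees, each with at most $2^hK^2$ coefficients. The rules \eqref{eq:rule} therefore have $V=O(\log d)$. A rule that maximizes scores $\tilde\mu_k(x)$ has excess error at most $\sum_k\|\mu_k-\tilde\mu_k\|_1$. By Theorem \ref{th:span} and (a), the conditional expected excess error is at most
\[
C\sqrt{\log d/m}+C\|\mu-\mu'\|_1^{1/2-\eta}.
\]
Jensen's inequality and \eqref{eq:fit} complete the proof, since $(1/2-\eta)(1-\eta)/2\ge1/4-\eta$.
\qed

\section*{Appendix D: proof of Theorem \ref{th:lower}}
We use two classes, labeled $Y=\pm1$, and give any others probability zero. Fix a test item, and let $Z$ comprise all other data and any randomness of the classifier. Given $Z$, the item is labeled by a function $g$ of its features, which we may take to have values $\pm1$. It suffices to bound the average excess error of $g$ under a prior.

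\textit{Part (i).} Let $U$ be the uniform distribution on the features, and put $\chi_v=2X_v-1$. We use two systems of functions $\psi_{ij}$, $i\le p$, $j\le q$, each orthonormal under $U$.
\begin{enumerate}
\item[(A)] Let $p=1$, $q=d$ and $\psi_{1j}=\chi_j$.
\item[(B)] Divide the features into $p=\lfloor d/2\rfloor$ children and $q=\lceil d/2\rceil$ roots, and let $\psi_{ij}$ be the product of the signs $\chi$ of child $i$ and root $j$.
\end{enumerate}
Draw $J_1,\dots,J_p$ independently and uniformly from $\{1,\dots,q\}$. For $0<t\le1/2$, let the classes be equally likely, with
\[
P_\pm=U\prod_{i=1}^p\big(1\pm tp^{-1/2}\psi_{iJ_i}\big).
\]
These distributions are Markov with respect to forests and have CPT entries at least $1/4$, so the models belong to the class.

Put $F=(P_+-P_-)/(2U)$. The excess error of $g$ is $(U|F|-U(gF))/2$. Under $U$ the $\psi_{iJ_i}$ are independent uniform signs. The linear part $F_0=tp^{-1/2}\sum_i\psi_{iJ_i}$ of $F$ therefore satisfies
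\[
U(F-F_0)^2\le\sum_{j=3,5,\dots}\frac{t^{2j}}{j!}\le\frac{t^6}{4},\qquad U|F_0|\ge\frac{t}{\sqrt3}.
\]
The second bound follows from H\"older's inequality, since $UF_0^2=t^2$ and $UF_0^4\le3t^4$.

Let $g_{ij}=U(g\psi_{ij})$ and $\beta_{ij}=g_{ij}^2/\sum_{j'}g_{ij'}^2$, with $0/0=0$. By Bessel's inequality and Cauchy--Schwarz,
\[
U(gF_0)\le t\Big(\frac1p\sum_i\beta_{iJ_i}\Big)^{1/2}.
\]
Convexity gives $q^{-1}\sum_jq^{\beta_{ij}}\le2$. The variational formula for the divergence then gives
\[
\E\beta_{iJ_i}\le\frac{I(J_i;Z)+\log2}{\log q},
\]
where $I$ denotes mutual information. If $q\ge2^{32}$ and $I(J_i;Z)\le(\log q)/32$ for all $i$, then $\E\,U(gF_0)\le t/4$. The average excess error is then at least
\[
\tfrac12\big(t/\sqrt3-t/4-t^3\big)\ge t/30 .
\]

To bound the information, reveal all indices other than $J_i$. Compare the data with data from the model in which the $i$th factor is omitted, a law that does not depend on $J_i$. A sign with mean $\gamma$ has divergence at most $\gamma^2$ from a uniform sign, so each training item contributes at most $t^2/p$. In case (A) the mixture is uniform and the test items contribute nothing. We may thus take $t$ to be a small constant times $\min\{1,\sqrt{\log d/m}\}$.

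In case (B), let $\hat Y$ be the conditional mean of $Y$ given all features except child $i$. Given those features, the sign of that child has mean $\pm tp^{-1/2}\hat Y$. A test item therefore contributes at most $t^2\E\hat Y^2/p$. Writing $\tilde P_\pm$ for the class distributions of those features,
\[
\E\hat Y^2=\sum_x\frac{(\tilde P_+-\tilde P_-)^2}{2(\tilde P_++\tilde P_-)}\le\sum_x\Big(\tilde P_+^{1/2}-\tilde P_-^{1/2}\Big)^2=2-2\Big(1-\frac{t^2}{p}\Big)^{(p-1)/2}\le2t^2 .
\]
Hence $I(J_i;Z)\le(mt^2+2nt^4)/p$. We may take $t$ to be a small constant times
\[
\min\big\{1,\sqrt{d\log d/m},(d\log d/n)^{1/4}\big\}.
\]
The larger of the bounds from (A) and (B) gives part (i).

\textit{Part (ii).} For $i=1,\dots,d$, let $x^{(i)}$ consist of $i$ ones followed by $d-i$ zeros. Every distribution on these points is a Markov chain, because the value of $X_v$ determines either all earlier or all later features. Draw independent uniform signs $\zeta_i$, and for $0<t\le1/2$ give the pair $(x^{(i)},y)$ probability $(1+ty\zeta_i)/(2d)$. The mixture does not depend on the signs, and the excess error is
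\[
\frac{t}{2d}\sum_{i=1}^d\big(1-g(x^{(i)})\zeta_i\big).
\]
The divergence between the laws of $Z$ for two sign vectors differing in one place is
\[
\frac{mt}{d}\log\frac{1+t}{1-t}\le\frac{3mt^2}{d}.
\]
For $t^2=\min\{1/4,d/(6m)\}$, Pinsker's inequality gives $\E\,g(x^{(i)})\zeta_i\le1/2$. The average excess error is thus at least $t/4$.

These finitely many models are limits of models whose classes are strictly positive Markov chains. For fixed $d,m,n$, the excess error is continuous in the model, uniformly over classifiers. The lower bound $t/8$ therefore holds in $\mathcal{M}(d,K,w,b)$ for all sufficiently small $b$.
\qed

\end{appendix}

\end{document}
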